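# SHARP STEPSIZE RULES FOR RESCALED PROXIMAL METHODS FOR MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silva, Eckstein, and Humes [*SIAM J. Optim.*, 12 (2001), pp. 238–261] studied separable interior proximal methods with one stepsize per coordinate. They showed that limit points are solutions if the stepsizes dominate the curvature of the proximal term and the iterates obey an asymptotic condition. We relax each of these hypotheses. First, keeping the asymptotic condition, we find a necessary and sufficient condition on the lower stepsize limit. For the entropy, the limit need only outgrow $\log(1/x)$, whereas the curvature is $1/x$. Second, we remove the asymptotic condition when the stepsizes are a fixed multiple of the curvature. This result covers every maximal monotone operator whose domain meets the interior of the box, and a class of distances that includes the entropy, Burg, and Fermi–Dirac distances, with no added quadratic term. If the solution set is nonempty and bounded, exact iterates approach it, and the last iterate has residual $O(k^{-1/2})$. If also a local error bound holds and no variable has two finite bounds, the iterates converge R-linearly. Finally, for Bregman distances of this class on the orthant, every other continuous stepsize rule meeting our lower limit condition cycles on some strongly monotone problem.

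**Key words.** proximal algorithms, rescaling, Bregman distances, φ-divergence, variational inequalities, gap functions

**AMS subject classifications.** 90C25, 90C33, 47H05

## 1. Introduction.

Given $-\infty\le a_i<b_i\le+\infty$, let $B$ be the closure in $\mathbb R^n$ of $(a_1,b_1)\times\cdots\times(a_n,b_n)$. We study the variational inequality

$$0\in T(x)+N_B(x),\tag{1.1}$$

where $T$ is maximal monotone and $N_B$ is the normal cone mapping of $B$. Its solution set is denoted by $Z$.

A rescaled proximal method attaches a distance-like function $d_i$ and a stepsize $\alpha_i^k$ to each coordinate. It computes $x^{k+1}\in\operatorname{int}B$ and $\gamma^{k+1}\in T(x^{k+1})$ such that

$$\gamma_i^{k+1}+\frac1{\alpha_i^k}\,d_i'(x_i^{k+1},x_i^k)=e_i^{k+1},\qquad i=1,\dots,n.\tag{1.2}$$

Primes denote derivatives in the first argument. The iteration is *exact* if all the errors $e^k$ vanish.

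Coordinatewise stepsizes come from multiplier methods [18, 3, 2]. Their general theory is due to Silva, Eckstein, and Humes [16]; see also [17]. The main result there [16, Theorem 2.6] says that limit points of (1.2) solve (1.1) under the rule

$$\alpha_i^k\ge c\max\{1,d_i''(x_i^k,x_i^k)\},\tag{1.3}$$

a regularity condition on $d_i$, and conditions on the generated sequence, restated below as Assumption 2.3. The asymptotic part of that assumption is verified in [16] in two cases: for $T=\partial f$, and for Bregman distances when all $n$ stepsizes are equal.

The usual way to combine rescaling with a general operator is to add a sufficiently large quadratic term to the distance, which restores Fejér monotonicity [1, 15]. Burachik and Dutta [6] treat related inexact methods without paramonotonicity. The recent convergence results for Bregman methods in [7, 10, 12] use a stepsize common to all coordinates.

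Section 2 keeps Assumption 2.3 and determines exactly which lower limits can replace (1.3). For Bregman distances, the answer involves the slope of the kernel instead of its curvature.

Section 3 contains our main result. We drop the asymptotic condition and take $\alpha_i^k=\lambda d_i''(x_i^k,x_i^k)$ with $\lambda$ fixed. In place of Fejér monotonicity, we show that a regularized gap function of the kind introduced by Fukushima [8] decreases along exact iterates. For the Euclidean distance this reduces to the monotonicity of $\|\gamma^k\|$ used by Brézis and Lions [5]. For barrier distances it rests on a monotonicity property of the rescaled distance under translation. We know of no earlier published use of this property for (1.2).

Section 4 shows that proportionality to the curvature is essential. For example, the entropy method can cycle when (1.3) holds with equality.

Our contributions are thus

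- a necessary and sufficient lower stepsize limit for [16, Theorem 2.6], with no second derivatives involved (Theorems 2.6 and 2.7);
- removal of the asymptotic condition, for the distances of Assumption 3.1 and stepsizes proportional to the curvature, when the iterates are bounded and the errors tend to zero, or when the steps are exact and $Z$ is nonempty and bounded (Theorem 3.9);
- in the exact case of that setting, an $O(k^{-1/2})$ residual bound, and R-linear convergence under an error bound when no variable has two finite bounds (Theorem 3.9);
- on the orthant, a proof that no other continuous rule satisfying the boundary condition (4.1) permits this removal (Theorem 4.3).

## 2. Fundamental analysis.

The next two assumptions hold throughout the paper.

ASSUMPTION 2.1. *For each $i$:*

2.1.1. *For $y\in(a_i,b_i)$, the function $d_i(\cdot,y)$ is closed, strictly convex, essentially smooth, and minimized at $y$. The interior of its domain is $(a_i,b_i)$.*

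2.1.2. *$d_i'$ is continuous on $(a_i,b_i)^2$.*

ASSUMPTION 2.2. *$T$ is maximal monotone and $\operatorname{dom}T\cap\operatorname{int}B\ne\emptyset$.*

A *lower limit* is a function $w_i:(a_i,b_i)\to(0,\infty)$ that is bounded away from zero on compact subsets.

RESCALED METHOD WITH LOWER LIMITS (RMLL).

1. **Initialization:** Take $x^0\in\operatorname{int}B$.
2. **Iteration:** For $k=0,1,\dots$, select $\alpha_i^k\ge w_i(x_i^k)$ for all $i$, and solve (1.2).

As in [16, section 2.1], we analyze sequences that satisfy the recursion and take their existence as given. The following is Assumption 2.3 of [16]. We use it only in this section.

ASSUMPTION 2.3.

2.3.1. *For some sequence $\beta_k\to0$, $\ |e_i^k|\le|d_i'(x_i^k,x_i^{k-1})|/\alpha_i^{k-1}+\beta_k$.*

2.3.2. *Whenever $x^k\to\bar x$ along an infinite set $\mathcal K$, each $i$ satisfies either $\gamma_i^k\to_{\mathcal K}0$, or $x_i^{k-1}\to\bar x_i$ along an infinite subset of $\mathcal K$.*

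Our replacement for (1.3) is as follows.

ASSUMPTION 2.4. *For each finite endpoint $c$ of $(a_i,b_i)$, the ratio $|d_i'(x,y)|/w_i(y)$ tends to zero as $x\to c$, uniformly over $y\in(a_i,b_i)$ between $c$ and $x$.*

Under (1.3) and [16, Assumption 2.1.4], this ratio is $O(|x-y|)$. So the hypotheses of [16] imply Assumption 2.4.

### 2.1. Convergence analysis.

Let $P_B$ be the projection onto $B$, and define the *residual* $r(x,\gamma)=x-P_B(x-\gamma)$. For $x\in B$,

$$|r_i(x,\gamma)|=\begin{cases}\min\{\gamma_i,\ x_i-a_i\},&\gamma_i\ge0,\\ \min\{-\gamma_i,\ b_i-x_i\},&\gamma_i\le0.\end{cases}\tag{2.1}$$

The first lemma restates the closing argument of [16, section 2.1].

LEMMA 2.5. *If $x^k\in B$, $\gamma^k\in T(x^k)$, $x^k\to\bar x$, and $r^k:=r(x^k,\gamma^k)\to0$, then $\bar x\in Z$.*

*Proof.* We have $r^k-\gamma^k\in N_B(x^k-r^k)$. Take $\tilde x\in\operatorname{dom}T\cap\operatorname{int}B$. If $\{\gamma^k\}$ were unbounded, a subsequence of $\gamma^k/\|\gamma^k\|$ would converge to a unit vector $v\in-N_B(\bar x)$. Then $\langle v,\bar x-\tilde x\rangle<0$ because $\tilde x$ is interior, while monotonicity gives $\langle v,\bar x-\tilde x\rangle\ge0$. Hence $\{\gamma^k\}$ has a limit point, which lies in $T(\bar x)\cap-N_B(\bar x)$ since both graphs are closed. ∎

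The next proof follows that of [16, Lemma 2.4].

THEOREM 2.6. *Under Assumptions 2.1–2.4, $r(x^k,\gamma^k)\to0$ along every convergent subsequence of the RMLL iterates. Consequently, every limit point solves* (1.1).

*Proof.* Suppose that along some subsequence $x^k\to\bar x$ and $|r_i(x^k,\gamma^k)|\ge\zeta>0$. By (2.1) and symmetry, we may assume that $\gamma_i^k\le-\zeta$ and $\bar x_i<b_i$. By Assumption 2.3.2, we may also assume that $x_i^{k-1}\to\bar x_i$. Assumption 2.3.1 gives

$$\zeta\le-\gamma_i^k\le\frac{2\max\{0,d_i'(x_i^k,x_i^{k-1})\}}{w_i(x_i^{k-1})}+\beta_k .$$

If $\bar x_i>a_i$, the right side tends to zero by continuity of $d_i'$. If $\bar x_i=a_i$, the numerator vanishes unless $x_i^{k-1}<x_i^k$, so the right side tends to zero by Assumption 2.4. Both cases are contradictory. The last assertion follows from Lemma 2.5. ∎

Assumption 2.4 cannot be weakened, even for minimization. As in [4], we choose the iterates first and then interpolate a convex function.

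THEOREM 2.7. *Let $n=3$, and let all coordinates use one distance $d$ satisfying Assumption 2.1 and one lower limit $w$. Suppose Assumption 2.4 fails. Then there are a finite coercive convex function $f$ and an exact RMLL sequence for $T=\partial f$ that satisfies Assumption 2.3 and converges to a point outside $Z$.*

*Proof.* After translation and reflection, the failure occurs at $a=0$. So for some $\zeta>0$ there are pairs $0<y<z$, with $z$ arbitrarily small, such that $d'(z,y)\ge\zeta w(y)$.

Let $\tau_k\in(0,b)$ decrease strictly to $\bar\tau>0$. For $k\ge1$, choose strictly decreasing numbers $\nu_k$ with
$$0<\nu_k\le|d'(\tau_k,\tau_{k-1})|/w(\tau_{k-1}).$$
Let $\ell_k$ be affine functions of slope $\nu_k$ such that $\ell_k$ and $\ell_{k+1}$ agree at $(\tau_k+\tau_{k+1})/2$. Then $\ell_j(\tau_k)$ increases strictly in $j$ up to $j=k$ and decreases strictly afterwards. Hence
$$\eta_k:=\inf_{j\ne k}\{\ell_k(\tau_k)-\ell_j(\tau_k)\}>0.$$

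Choose pairs $(y_k,z_k)$, $k\ge0$, as above, with $z_{k+1}<y_k$, $z_k\to0$, and $4\zeta z_k\le\eta_k$ for $k\ge1$. Put
$$x^k=(z_k,y_{k+1},\tau_k)\ \text{ for even }k,\qquad x^k=(y_{k+1},z_k,\tau_k)\ \text{ for odd }k.$$
We select the stepsizes leading to $x^k$, and define $\gamma^k$ by (1.2) with $e^k=0$.

- One of the first two coordinates rises from $y_k$ to $z_k$. Its stepsize is $d'(z_k,y_k)/\zeta$, so $\gamma_i^k=-\zeta$.
- The other falls from $z_{k-1}$ to $y_{k+1}$. Its stepsize is at least $w(z_{k-1})$ and large enough that $0<\gamma_i^k\le\zeta/2$.
- The third stepsize is chosen so that $\gamma_3^k=\nu_k$.

All three respect the lower limit.

Let $f_k(x)=\gamma_1^kx_1+\gamma_2^kx_2+\ell_k(x_3)$. For $j\ne k$ we have $f_k(x^k)-f_j(x^k)\ge\eta_k-4\zeta z_k\ge0$. The $f_k$ have bounded gradients, so $\hat f=\sup_{k\ge1}f_k$ is finite and $\gamma^k\in\partial\hat f(x^k)$. Set $f(x)=\max\{\hat f(x),\|x\|-C\}$, with $C$ so large that $f=\hat f$ near the closure of $\{x^k\}$.

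The sequence is exact and converges to $(0,0,\bar\tau)$, so Assumption 2.3 holds. Every $f_k$ has slope at most $-\zeta/2$ along the feasible direction $(1,1,0)$. The limit is therefore not a minimizer. ∎

### 2.2. Examples of lower limits.

For a Bregman distance, $d'(x,y)=h'(x)-h'(y)$. Assumption 2.4 is then equivalent to

$$w(y)/|h'(y)|\to\infty\quad\text{at each finite endpoint.}\tag{2.2}$$

Indeed, $|d'(x,y)|\le|h'(y)|$ for the pairs in question near the endpoint. For the converse, take $x$ with $h'(x)=h'(y)/2$.

For $h(x)=x\log x$, any limit that outgrows $\log(1/y)$ will do, while (1.3) requires order $1/y$. For a φ-divergence $d(x,y)=y\varphi(x/y)$ with $\varphi'$ bounded above, the assumption says only that $w(y)\to\infty$ as $y\downarrow0$.

The rule (1.3) enters the minimization and multiplier results [16, Theorems 3.7 and 3.9] only through [16, Lemma 2.4]. By (2.1), Theorem 2.6 supplies the conclusion of that lemma. Both results therefore hold with these smaller limits.

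## 3. Curvature-scaled methods for variational inequalities.

We now dispense with Assumption 2.3.2. Let $\rho_i(y)=\min\{y-a_i,b_i-y\}\in(0,\infty]$.

ASSUMPTION 3.1. *Each $d_i''$ is continuous and positive on $(a_i,b_i)^2$. Put $q_i(x,y)=d_i'(x,y)/d_i''(y,y)$. There are $\mu\in(0,1]$ and $L\ge4/3$ such that:*

3.1.1. *For each $t$, $q_i(y+t,y)$ is nondecreasing in $y$ where it is defined.*

3.1.2. *$d_i''(x,y)\ge\mu\,d_i''(y,y)$ whenever $|x-y|<\rho_i(y)$.*

3.1.3. *$|q_i(y+t,y)|\le L|t|$ whenever $a_i\le y+4t/3\le b_i$.*

3.1.4. *For each $t$, $q_i(y+t,y)\to t$ as $y$ tends to an infinite endpoint.*

The key condition is the first. It says that after a move in one direction, further movement in that direction is no cheaper. Section 3.3 verifies the assumption for standard distances. It is invariant under translation and reflection of coordinates.

CURVATURE-SCALED PROXIMAL METHOD (CSPM).

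1. **Initialization:** Take $\lambda>0$ and $x^0\in\operatorname{int}B$.
2. **Iteration:** For $k=0,1,\dots$, solve (1.2) with $\alpha_i^k=\lambda\,d_i''(x_i^k,x_i^k)$.

### 3.1. Estimates for one coordinate.

In this subsection we suppress the index $i$, and $\{x^k\}$ is an arbitrary sequence in $(a,b)$. Define

$$\psi_y(t)=\int_0^tq(y+\tau,y)\,d\tau,\qquad E_y(t,t')=\psi_y(t)-\psi_y(t')-\psi_y'(t')(t-t').$$

Write $[t]_y$ for the projection of $t$ onto $[-\rho(y),\rho(y)]$. The quantity $E_y(t,t')$ is the integral of $|t-\tau|\psi_y''(\tau)$ over the segment joining $t$ and $t'$. Assumption 3.1.2 therefore gives

$$E_y(t,t')\ge\tfrac\mu2\big([t]_y-[t']_y\big)^2.\tag{3.1}$$

For $k\ge1$, put $t^k=x^k-x^{k-1}$ and $s^k=\psi'_{x^{k-1}}(t^k)=q(x^k,x^{k-1})$. We first consider the step that the same slope $s^k$ would produce from the new point.

LEMMA 3.2. *There is a unique $p^k$ with $\psi'_{x^k}(p^k)=s^k$. It lies between $0$ and $t^k$, and*
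$$|p^k|<\rho(x^k),\qquad\psi_{x^k}(p^k)\ge\psi_{x^{k-1}}(p^k).$$

*Proof.* Uniqueness follows from strict convexity. The case $t^k=0$ is trivial, so by symmetry let $t^k>0$. If $x^k+t^k<b$, then $\psi'_{x^k}(t^k)\ge s^k$ by Assumption 3.1.1. Otherwise $b$ is finite, and $\psi'_{x^k}(t)\to\infty$ as $t\uparrow b-x^k\le t^k$. In both cases a solution exists with $0<p^k\le t^k<x^k-a$ and $p^k<b-x^k$. Integrating Assumption 3.1.1 over $[0,p^k]$ gives the last inequality. ∎

Now define

$$\begin{aligned}
v_k&=\max_t\{s^kt-\psi_{x^k}(t)\}=s^kp^k-\psi_{x^k}(p^k),\\
\bar v_k&=\max_t\{s^kt-\psi_{x^{k-1}}(t)\}=s^kt^k-\psi_{x^{k-1}}(t^k),\\
\delta_k&=v_{k-1}-v_k+(s^k-s^{k-1})t^k\qquad(k\ge2).
\end{aligned}$$

Since $v_k=E_{x^k}(0,p^k)$ and $\bar v_k=E_{x^{k-1}}(0,t^k)$, inequality (3.1) yields

$$v_k\ge\tfrac\mu2(p^k)^2,\qquad\bar v_k\ge\tfrac\mu2\min\{|t^k|,\rho(x^{k-1})\}^2.\tag{3.2}$$

LEMMA 3.3. *For $k\ge2$ and $y=x^{k-1}$, we have $\delta_k\ge\bar v_k-v_k\ge0$ and*

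$$\delta_k\ge\tfrac\mu2\big(p^{k-1}-[t^k]_y\big)^2+\tfrac\mu2\big([t^k]_y-[p^k]_y\big)^2.\tag{3.3}$$

*Proof.* Because $\psi_y'(p^{k-1})=s^{k-1}$, the definitions give
$$\delta_k=E_y(t^k,p^{k-1})+(\bar v_k-v_k).$$
By Lemma 3.2,
$$\bar v_k-v_k\ge s^k(t^k-p^k)-\psi_y(t^k)+\psi_y(p^k)=E_y(p^k,t^k).$$
Apply (3.1) to both $E_y$ terms, noting that $[p^{k-1}]_y=p^{k-1}$. ∎

The next lemma deals with the large slopes that occur when a step ends near the boundary.

LEMMA 3.4. *Let $k\ge2$. Let $c=b$ if $t^k\ge0$, and $c=a$ otherwise.*

(a) $\min\{|s^k|,|c-x^k|\}^2\le2Lv_k$.

(b) $v_k\le Lp^kt^k+2\delta_k$.

(c) *There is a number $\tilde s^k$ with the sign of $t^k$ such that*
$$\mu|p^k|\le|\tilde s^k|\le\sqrt{2L\bar v_k},\qquad(s^k-\tilde s^k)(z-x^k)\le\bar v_k\quad\forall z\in[a,b]\cap\mathbb R.$$

*Proof.* By Assumption 3.1.3, for every $y\in(a,b)$ and every finite $\tau$ with $0\le\tau\le\frac34|c-y|$,

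$$\sup_t\{s^kt-\psi_y(t)\}\ge|s^k|\tau-L\tau^2/2.\tag{3.4}$$

Taking $y=x^k$ and $\tau=\min\{|s^k|,|c-x^k|\}/L$ proves (a). For the rest, put $H=|c-x^{k-1}|$.

*Case 1: $|s^k|\le\frac34LH$.* Set $\tilde s^k=s^k$. We have $|s^k|\le L|t^k|$, by Assumption 3.1.3 if $|t^k|\le\frac34H$ and by the case hypothesis otherwise. Thus $v_k\le s^kp^k\le Lp^kt^k$. Inequality (3.4) with $y=x^{k-1}$ and $\tau=|s^k|/L$ gives $(s^k)^2\le2L\bar v_k$. Finally, $|s^k|=|\psi'_{x^k}(p^k)|\ge\mu|p^k|$ by Assumption 3.1.2.

*Case 2: $|s^k|>\frac34LH$.* Set $\tilde s^k=t^k$. Assumption 3.1.3 forces $|t^k|>\frac34H$, so $|c-x^k|<H/4$. Inequality (3.4) with $y=x^{k-1}$ and $\tau=\frac34H$ gives
$$\bar v_k\ge\tfrac38|s^k|H\ge\tfrac32|s^k|\,|c-x^k|\ge\tfrac32v_k.$$
Hence $v_k\le2(\bar v_k-v_k)\le2\delta_k$. Moreover $|p^k|\le|t^k|\le H\le|s^k|$. It follows that $(t^k)^2\le|s^k|H\le2L\bar v_k$ and that $(s^k-t^k)(z-x^k)\le|s^k||c-x^k|\le\bar v_k$. ∎

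A bounded sequence cannot keep moving in one direction without slowing down, and by (3.3) slowing down contributes to $\delta_k$. The next lemma quantifies this.

LEMMA 3.5. *If $\{x^k\}$ lies in an interval of length $D$, then for $1\le m<N$,*
$$\sum_{k=m+1}^Np^kt^k\le2D\Big(\frac{N-m}\mu\Big)^{1/2}\Big(v_N+\sum_{k=m+1}^N\delta_k\Big)^{1/2}.$$

*Proof.* For $\tau\ne0$, call $k\in\{m+1,\dots,N\}$ *$\tau$-active* if $\tau$ lies strictly between $0$ and $p^k$. Then
$$\sum_{k=m+1}^Np^kt^k=\int_{\mathbb R}\ \sum_{k\ \tau\text{-active}}|t^k|\;d\tau.$$
In a maximal run of consecutive $\tau$-active indices, all $t^k$ have the sign of $\tau$. So each run contributes at most $D$ to the inner sum.

A run ends at $N$ for a set of $\tau$ of measure $|p^N|\le2\sqrt{v_N/\mu}$. If a run ends at $k-1<N$, then $\tau$ lies between $p^{k-1}$ and $[p^k]_{x^{k-1}}$. By (3.3), such $\tau$ have measure at most $2\sqrt{\delta_k/\mu}$. The integral is therefore at most
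$$\frac{2D}{\sqrt\mu}\Big(\sqrt{v_N}+\sum_{k=m+2}^N\sqrt{\delta_k}\Big).$$
The Cauchy–Schwarz inequality completes the proof. ∎

### 3.2. Convergence analysis.

Let $\{x^k\}$ be generated by the CSPM under Assumption 3.1. From now on $t^k,s^k,p^k,\tilde s^k$ are vectors. The sums of $v_k,\bar v_k,\delta_k$ over the coordinates are denoted by $V_k,\bar V_k,\Delta_k$. Thus $V_k$ is the gap function mentioned in the introduction.

By (1.2), $s^k=\lambda(e^k-\gamma^k)$. Monotonicity gives $\langle\gamma^k-\gamma^{k-1},t^k\rangle\ge0$. With Lemma 3.3, this yields, for $k\ge2$,

$$V_k\le\bar V_k\le V_k+\Delta_k\le V_{k-1}+\lambda\langle e^k-e^{k-1},t^k\rangle.\tag{3.5}$$

By (2.1) and Lemma 3.4(a),

$$\|r(x^k,\lambda\gamma^k)\|\le\sqrt{2LV_k}+\lambda\|e^k\|.\tag{3.6}$$

Formula (2.1) also shows that $\|r(x^k,\gamma^k)\|\le\max\{1,1/\lambda\}\,\|r(x^k,\lambda\gamma^k)\|$.

LEMMA 3.6. *Suppose $\{x^k\}$ lies in a box of diameter $D$. For $m\ge1$ and $l\ge16$, put $\varepsilon=\lambda D\sum_{k=m+1}^{m+l}\|e^k-e^{k-1}\|$. Then*

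$$V_{m+l}\le\frac14V_m+\frac54\varepsilon+\frac{8L^2D^2}{\mu l}.\tag{3.7}$$

*Proof.* Let $N=m+l$ and $U=V_m+\varepsilon$. By (3.5), $V_N+\sum_{k=m+1}^N\Delta_k\le U$, and $V_N\le V_k+\varepsilon$ for $m<k\le N$. Sum Lemmas 3.4(b) and 3.5 over the coordinates, using the side lengths of the box and the Cauchy–Schwarz inequality. This gives
$$V_N-\varepsilon\le\frac1l\sum_{k=m+1}^NV_k\le2LD\sqrt{\frac U{\mu l}}+\frac{2U}l\le\frac U8+\frac{8L^2D^2}{\mu l}+\frac U8.\qquad∎$$

The next two lemmas are proved in Appendices A and B.

LEMMA 3.7. *If the iteration is exact and $Z$ is nonempty and bounded, then $\{x^k\}$ is bounded.*

LEMMA 3.8. *Suppose the iteration is exact, every interval $(a_i,b_i)$ is unbounded, $Z\ne\emptyset$, and $\operatorname{dist}(x^k,Z)\le\kappa\sqrt{V_k}$ for some $\kappa$ and all large $k$. Then $V_k\to0$ R-linearly.*

We say that the *local error bound* holds if there are $\kappa,\epsilon>0$ such that $\operatorname{dist}(x,Z)\le\kappa\|r(x,\gamma)\|$ whenever $x\in B$, $\gamma\in T(x)$, and $\|r(x,\gamma)\|\le\epsilon$. It holds for every affine $T$ with $Z\ne\emptyset$ [13, 11].

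THEOREM 3.9. *Let $\{x^k\}$ be generated by the CSPM under Assumptions 2.1, 2.2, and 3.1.*

(i) *If $\{x^k\}$ is bounded and $e^k\to0$, then $r(x^k,\gamma^k)\to0$ and every limit point solves* (1.1).

(ii) *If the iteration is exact and $Z$ is nonempty and bounded, then $\{x^k\}$ is bounded and $\operatorname{dist}(x^k,Z)\to0$.*

(iii) *If the iteration is exact and $\{x^k\}$ lies in a box of diameter $D$, then for $k\ge16$,*
$$\|r(x^k,\lambda\gamma^k)\|^2\le\frac{128L^3D^2}{\mu k}+\frac{2048\,L\lambda D\|\gamma^1\|}{k^2}.$$

(iv) *If the iteration is exact, $\{x^k\}$ is bounded, every $(a_i,b_i)$ is unbounded, and the local error bound holds, then $\{x^k\}$ converges R-linearly to a solution.*

*Proof.* Write $C=8L^2D^2/\mu$, where $D$ is the diameter of a box containing the iterates.

(i) For fixed $l\ge16$, the term $\varepsilon$ in (3.7) tends to zero as $m\to\infty$. Hence $\{V_k\}$ is bounded and $\limsup V_k\le4C/(3l)$. Since $l$ is arbitrary, $V_k\to0$. Now use (3.6) and Lemma 2.5.

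(ii) Combine Lemma 3.7 with (i).

(iii) By (3.5), $\{V_k\}$ is nonincreasing. Taking $l=m$ in (3.7) gives $2mV_{2m}\le\frac12mV_m+2C$. By induction, $mV_m\le256V_1/m+4C$ for $m=16\cdot2^j$. Choosing such an $m$ in $(k/2,k]$, we obtain
$$V_k\le1024V_1/k^2+8C/k.$$
Since $V_1\le\langle s^1,p^1\rangle\le\lambda D\|\gamma^1\|$, the claim follows from (3.6).

(iv) By (i), (3.6), and the error bound, Lemma 3.8 applies. Thus $G_k:=\sqrt{2V_{k-1}/\mu}$ tends to zero R-linearly. By (3.2) and (3.5),

$$\min\{|t_i^k|,\rho_i(x_i^{k-1})\}\le G_k.\tag{3.8}$$

Reflect coordinates so that $b_i=\infty$. Then $t_i^k>-\rho_i(x_i^{k-1})$, so (3.8) gives $t_i^k\ge-G_k$. The sequence $x_i^k+\sum_{j=2}^kG_j$ is nondecreasing and bounded, so $x_i^k$ has a limit $\bar x_i$.

If $\bar x_i>a_i$, then (3.8) gives $|t_i^k|\le G_k$ for large $k$. If $\bar x_i=a_i$, then $0\le x_i^k-a_i\le\sum_{j>k}G_j$. In both cases the convergence is R-linear, and $\bar x\in Z$ by (i). ∎

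The order in (iii) cannot be improved uniformly over our class, since it is tight for the Euclidean distance [9]. Parts (ii) and (iv) give linear convergence for every monotone linear complementarity problem with a nonempty bounded solution set. Neither uniqueness nor strict complementarity is needed.

### 3.3. Examples of distances.

**3.3.1. Bregman distances.** Suppose $h$ is essentially smooth and $C^3$ on $(a,b)$, with $h''>0$. Suppose also that $u=\log h''$ is convex and that $|u'|\le\beta/\rho$ for some constant $\beta$. We claim that Assumption 3.1 holds. We have
$$q(y+t,y)=\int_0^te^{u(y+\tau)-u(y)}\,d\tau .$$
Convexity of $u$ gives 3.1.1. It also gives $u(x)\ge u(y)-\beta|x-y|/\rho(y)$, so 3.1.2 holds with $\mu=e^{-\beta}$. Since $u'\to0$ at infinite endpoints, 3.1.4 holds.

For 3.1.3, by symmetry let $t>0$. If $b=\infty$, then $u'\le0$, and the integrand is at most $1$. If $b<\infty$, then $u'(z)\le2\beta/(b-z)$ for all $z$. This is clear when $\rho(z)=b-z$, and otherwise follows by comparing $u'(z)$ with its value at the midpoint of $(a,b)$. The integrand is then at most $16^\beta$ for $t\le\frac34(b-y)$.

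These conditions cover

- $h(x)=x^2/2$ on $\mathbb R$;
- $h(x)=x\log x$, $h(x)=-\log x$, and $h(x)=x^{r}-x^{s}$ with $0<s<1\le r\le2$, on $(0,\infty)$;
- the Fermi–Dirac kernel $h(x)=x\log x+(1-x)\log(1-x)$ on $(0,1)$.

The last kernel shows that the sequence in Theorem 3.9(i) need not converge. Take $B=[0,1]\times\mathbb R$, with the Fermi–Dirac and Euclidean distances, and $\lambda=1$. Put $\epsilon_k=e^{-10(k+1)}$. Let $x_1^k$ be $\epsilon_k$ for even $k$ and $1-\epsilon_k$ for odd $k$, and let $x_2^k=2^{-k}$. The exact recursion requires $\gamma_2^k=2^{-k}$ and $|\gamma_1^k|\le20(k+1)e^{-10k}\le4^{-k}/8$. For $1\le k<j$,
$$\langle\gamma^k-\gamma^j,x^k-x^j\rangle\ge4^{-k}/4-(4^{-k}+4^{-j})/8\ge0.$$
So these pairs extend to a maximal monotone operator, and the sequence has two limit points. We do not know whether exact bounded sequences on the orthant converge for every maximal monotone operator.

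**3.3.2. φ-divergences.** Let $d(x,y)=y\varphi(x/y)$ on $(0,\infty)$. Suppose $\varphi$ is essentially smooth and $C^2$, with $\varphi(1)=\varphi'(1)=0$ and $\varphi''$ positive and nonincreasing. Then
$$q(y+t,y)=\frac1{\varphi''(1)}\int_0^t\varphi''(1+\tau/y)\,d\tau .$$
Assumption 3.1 follows, with $\mu=\varphi''(2)/\varphi''(1)$ and $L=\max\{4/3,\varphi''(1/4)/\varphi''(1)\}$. This includes $t\log t-t+1$, $\ t-1-\log t$, and $2(\sqrt t-1)^2$.

## 4. Other state-dependent stepsizes.

Let $B=\mathbb R^n_+$, and let all coordinates use one distance $d$, with $d''$ continuous. We consider exact steps with $\alpha_i^k=w(x_i^k)$, where $w$ is continuous and positive and

$$\lim_{y\downarrow0}d'(1,y)/w(y)=0.\tag{4.1}$$

For Bregman distances, (4.1) is the same as Assumption 2.4, by (2.2). For the three φ-divergences just listed, it holds for every rule obeying (1.3).

Put $\chi(y)=d''(y,y)/w(y)$. For a positive scalar sequence $\xi$ of period $N$, define
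$$g_k=-\frac{d'(\xi_k,\xi_{k-1})}{w(\xi_{k-1})},\qquad S_\xi(l)=\sum_{k=0}^{N-1}(g_{k+l}-g_k)(\xi_{k+l}-\xi_k).$$
Note that $S_\xi(l)=S_\xi(N-l)$. We will combine two sequences so that these sums are positive at every nonzero lag.

LEMMA 4.1. *If $\chi$ is not constant, some periodic $\xi$ has $S_\xi(1)>0$.*

*Proof.* Take $y_1,y_2$ with $\chi(y_1)>\chi(y_2)$. Consider a smooth motion $X$ from rest at $y_1$ to rest at $y_2$. Let it accelerate monotonically to unit speed near $y_1$, keep that speed, and brake monotonically near $y_2$. If the two neighborhoods are small, then
$$I:=\int\chi(X)X'X''\,dt=\int\chi(X)\,d\big(X'^2/2\big)>0.$$
Retracing the motion at half speed contributes $-I/4$. After rescaling time, we obtain a smooth positive $1$-periodic $X$ with $\int_0^1\chi(X)X'X''\,dt>0$.

Let $\xi_k=X(k/N)$. Summation by parts gives
$$S_\xi(1)=-\sum_kg_k(\xi_{k+1}-2\xi_k+\xi_{k-1}).$$
Uniformly in $k$, we have $Ng_k=-\chi(\xi_k)X'(k/N)+o(1)$ as $N\to\infty$. Hence $N^2S_\xi(1)\to\int_0^1\chi(X)X'X''\,dt>0$. ∎

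LEMMA 4.2. *Let $0<\theta\le1/10$. There is an $\epsilon>0$ such that, for all large $N$, some sequence $\zeta$ of period $N$ satisfies*
$$S_\zeta(1)>-\epsilon\theta,\qquad S_\zeta(l)>\epsilon/2\quad(2\le l\le N/2).$$

*Proof.* Put $\zeta_0=1$. By essential smoothness, there is a $\zeta_k\in(0,\zeta_{k-1})$ with
$$d'(\zeta_k,\zeta_{k-1})+\epsilon\,w(\zeta_{k-1})\zeta_k=0.$$
A positive limit would violate this equation, so $\zeta_k\downarrow0$. Since $|d'(\zeta_1,1)|\le\epsilon w(1)$, we may fix $\epsilon$ so small that $\zeta_1>1-\theta$.

Repeat $\zeta_0,\dots,\zeta_{N-1}$ periodically. Then $g_k=\epsilon\zeta_k$ for $1\le k<N$, and $g_0\to0$ as $N\to\infty$ by (4.1). Uniformly for $1\le l\le N/2$, the terms of $S_\zeta(l)$ behave as follows.

- The term $k=0$ equals $-\epsilon\zeta_l(1-\zeta_l)+o(1)$.
- The term $k=N-l$ is $o(1)$.
- Every other term is $\epsilon(\zeta_{k+l}-\zeta_k)^2\ge0$. If $l\ge2$, the term $k=N-l+1$ is among these and equals $\epsilon\zeta_1^2+o(1)$.

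The claim follows from $\zeta_1(1-\zeta_1)<\theta$ and $\zeta_1^2-\frac14>\frac12$. ∎

THEOREM 4.3. *In the setting of this section, suppose $d''(y,y)/w(y)$ is not constant. Then, for some $n$, there is a Lipschitz, strongly monotone $T:\mathbb R^n\to\mathbb R^n$ for which the exact iteration has a periodic orbit containing no solution.*

*Proof.* Take $\xi$ from Lemma 4.1. The ratio $C=\max_l|S_\xi(l)|/S_\xi(1)\ge1$ does not change if the period is replaced by a multiple. Apply Lemma 4.2 with $\theta=1/(10C)$ and with $N$ a large multiple of that period. Choose positive integers $n_1,n_2$ with
$$\epsilon\theta<(n_1/n_2)S_\xi(1)<2\epsilon\theta.$$
Then $n_1S_\xi(l)+n_2S_\zeta(l)>0$ for $1\le l\le N/2$, and hence for $1\le l<N$.

Let $x^k$ consist of $n_1$ copies of $(\xi_k,\dots,\xi_{k+N-1})$ and $n_2$ copies of $(\zeta_k,\dots,\zeta_{k+N-1})$. Define $\gamma^k$ by the exact recursion. For $1\le l<N$,
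$$\langle\gamma^{k+l}-\gamma^k,x^{k+l}-x^k\rangle=n_1S_\xi(l)+n_2S_\zeta(l)>0.$$
The orbit is finite, so for small $\tau>0$ the map $x^k\mapsto x^k-\tau\gamma^k$ has Lipschitz constant less than $1$. By Kirszbraun's theorem [14, Theorem 9.58], it extends to a map $\Phi$ on $\mathbb R^n$ with the same constant.

The operator $T=(\mathrm{Id}-\Phi)/\tau$ is Lipschitz and strongly monotone, and $T(x^k)=\gamma^k$. Each $x^k$ is interior and $\gamma^k\ne0$, so no $x^k$ is a solution. ∎

Theorems 3.9(ii) and 4.3 combine into a characterization.

COROLLARY 4.4. *Let $d$ satisfy Assumptions 2.1 and 3.1 on $(0,\infty)$, and let $w>0$ be continuous and satisfy* (4.1). *The following are equivalent.*

(a) *For every $n$ and every $T$ satisfying Assumption 2.2 with $Z$ nonempty and bounded, all limit points of exact sequences with $\alpha_i^k=w(x_i^k)$ are solutions.*

(b) *There is a constant $\lambda>0$ such that $w(y)=\lambda d''(y,y)$ for all $y>0$.*

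For the entropy, the rule $w(y)=1/y$ thus has property (a), while $w(y)=\max\{1,1/y\}$ does not.

## Appendix A. Boundedness of the iterates.

We prove Lemma 3.7. Replace $T$ by $\lambda T$, so that $-s^k\in T(x^k)$, and translate so that $0\in B$. For $k\ge2$, put $g^k=-\tilde s^k$. By (3.5) and Lemma 3.4(c), $\{g^k\}$ is bounded, $\langle g^k,t^k\rangle\le0$, and

$$\langle g^k,x^k-z\rangle\ge\langle-s^k,x^k-z\rangle-V_1\qquad\forall z\in B.\tag{A.1}$$

The idea is that, far from the origin, the iteration behaves like a descent method for a coercive support function.

*Step 1: Two estimates on the steps.* By (3.2) and (3.5), $\min\{|t_i^k|,\rho_i(x_i^{k-1})\}\le G:=\sqrt{2V_1/\mu}$. So all steps are bounded on a whole line, as they are on a bounded interval. On a half-line, steps toward the finite endpoint are bounded. Hence there is a constant $C_0$ such that, for $1\le m<N$,

$$\sum_{k=m+1}^N\|t^k\|\le C_0(N-m)+\|x^N-x^m\|_1.\tag{A.2}$$

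We also claim that for each $\epsilon>0$ there is a $C_\epsilon$ with

$$\langle t^k+g^k,x^k-z\rangle\le\epsilon\|x^k-z\|+C_\epsilon(1+\|t^k\|^2)\qquad\forall z\in B.\tag{A.3}$$

By the construction in Lemma 3.4, $t_i^k+g_i^k$ equals $0$ or $t_i^k-s_i^k$. Coordinates with bounded intervals contribute a bounded amount. On a whole line, Assumptions 3.1.1 and 3.1.4 give $s_i^k=t_i^k$.

Consider a half-line, say $(a_i,\infty)$. The same two assumptions give $t_i^k+g_i^k\ge0$. The convergence in Assumption 3.1.4 is uniform for $|t|\le G$, by Dini's theorem. So there is an $H>G$ such that $t_i^k+g_i^k\le\epsilon/n$ whenever $x_i^{k-1}-a_i\ge H$. In the remaining case, $x_i^k-z_i\le H+|t_i^k|$. This proves (A.3).

*Step 2: A support function.* The operator $T+N_B$ is maximal monotone [14, Corollary 12.44]. Its zero set is nonempty and bounded, so its range contains a closed ball of some radius $\omega>0$ about the origin [14, Corollary 12.38, applied to the inverse].

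Let $K$ be the union of this ball and $\{g^k\}_{k\ge2}$. Put $\sigma(x)=\sup_{\eta\in K}\langle\eta,x\rangle$ and $A=\sup_{\eta\in K}\|\eta\|$. Then $\sigma$ is $A$-Lipschitz, and $\omega\|x\|\le\sigma(x)\le A\|x\|$.

For each $\eta\in K$ there is a $z\in B$ with $\langle g^k-\eta,x^k-z\rangle\ge-2V_1$ for all $k\ge2$. For $\eta$ in the ball, take $z\in(T+N_B)^{-1}(\eta)$ and use monotonicity and (A.1). For $\eta=g^j$, take $z=x^j$ and use (A.1) twice. Thus $\langle\eta-g^k,x^k\rangle$ is bounded above in $k$. Applying this to a finite $\epsilon$-net of $K$ gives

$$\sigma(x^k)-\langle g^k,x^k\rangle\le\epsilon\|x^k\|+C'_\epsilon\qquad\text{for every }\epsilon>0.\tag{A.4}$$

*Step 3: Smoothing.* For $\theta>0$, let
$$F_\theta(x)=\min_{z\in B}\{\sigma(z)+\|x-z\|^2/(2\theta)\}.$$
This function is convex, with gradient $(x-z)/\theta$, where $z$ is the minimizer [14, Theorem 2.26]. For $x\in B$, the Lipschitz bound on $\sigma$ gives

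$$\sigma(x)-A^2\theta/2\le F_\theta(x)\le\sigma(x),\qquad\|x-z\|\le2A\theta.\tag{A.5}$$

Suppose $\{x^k\}$ is unbounded, and fix an integer $M$ to be specified below. Choose $N$ so that $R:=\sigma(x^N)=\max_{k\le N}\sigma(x^k)$ is large. Let $m\ge1$ be the last index before $N$ with $\sigma(x^m)\le R/2$. Put $\theta_j=2^{-j}R/A^2$ for $j=1,\dots,M$.

Fix $\theta=\theta_j$ and $m<k\le N$. Then $\omega\theta\le R/(2A)\le\|x^k\|\le R/\omega$. The point $(1-\omega\theta/\|x^k\|)x^k$ lies in $B$, and using it as a trial point gives $F_\theta(x^k)\le\sigma(x^k)-\omega^2\theta/2$. Let $z$ be the minimizer for $x^k$. By (A.4),
$$\langle g^k,x^k-z\rangle\ge\sigma(x^k)-\sigma(z)-o(R)\ge\omega^2\theta/2-o(R),$$
uniformly in $k$ as $R\to\infty$.

Now use (A.3) with $\epsilon=\omega^2/(16A)$, together with (A.5). For fixed $M$ and large $R$,
$$F_\theta(x^k)-F_\theta(x^{k-1})\le\frac{\langle t^k,x^k-z\rangle}\theta\le-\frac{\omega^2}4+\frac{C_\epsilon\|t^k\|^2}\theta.$$
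For long steps we use a different bound. By (A.4), (A.5), and $\sigma(x^{k-1})\ge\langle g^k,x^{k-1}\rangle$, for large $R$,
$$F_\theta(x^k)-F_\theta(x^{k-1})\le\langle g^k,t^k\rangle+o(R)+\frac{A^2\theta}2\le-\frac{\omega^2}4+A^2\theta.$$
With $C_1=\max\{C_\epsilon,A^2\}$, the difference is therefore at most $-\omega^2/4+C_1\min\{\|t^k\|^2/\theta,\theta\}$.

*Step 4: Summation over scales.* Since the $\theta_j$ are geometric with ratio $1/2$,
$$\sum_{j=1}^M\min\{\|t^k\|^2/\theta_j,\theta_j\}\le4\|t^k\|.$$
Sum over $j$ and $k$. Using (A.5) on the left and (A.2) on the right, we get
$$\frac{MR}4\le\sum_{j=1}^M\big(F_{\theta_j}(x^N)-F_{\theta_j}(x^m)\big)\le\Big(C_2-\frac{M\omega^2}4\Big)(N-m)+C_2R,$$
where $C_2=4C_1\max\{C_0,2\sqrt n/\omega\}$ depends on neither $M$ nor $R$. Choosing $M>4C_2\max\{1,\omega^{-2}\}$ at the outset gives a contradiction. ∎

## Appendix B. Linear decrease of the gap function.

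We prove Lemma 3.8. Since $\{V_k\}$ is nonincreasing, we may assume that all $V_k>0$. It suffices to find $l\ge1$ and $\eta<1$ such that $V_{m+l}\le\eta V_m$ for all large $m$.

If none exist, there are indices $m=m_\nu\to\infty$ with $V_{m+\nu}/V_m\to1$. By (3.5), for each fixed $j\ge1$,
$$V_{m+j}/V_m\to1,\qquad\Delta_{m+j}/V_m\to0.$$
Reflect coordinates so that every $b_i=\infty$. Along a diagonal subsequence, the following limits exist in $[-\infty,\infty]$ for all $i$ and $j\ge0$:
$$\hat p_i^j=\lim\frac{p_i^{m+j}}{\sqrt{V_m}},\qquad\hat t_i^j=\lim\frac{t_i^{m+j}}{\sqrt{V_m}},\qquad\hat\rho_i^j=\lim\frac{\rho_i(x_i^{m+j})}{\sqrt{V_m}}.$$
By (3.2), $|\hat p_i^j|\le\sqrt{2/\mu}$.

Fix a coordinate and suppress $i$. Both $t^k$ and $p^k$ exceed $-\rho(x^{k-1})$, so (3.3) gives
$$\hat p^{j-1}=\min\{\hat t^j,\hat\rho^{j-1}\}=\min\{\hat p^j,\hat\rho^{j-1}\}.$$
In particular, $\hat t^j\ge\hat p^{j-1}$, $\ \hat p^j\ge\hat p^{j-1}$, and $\hat\rho^j=\hat\rho^{j-1}+\hat t^j$. Moreover,

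$$\hat p^{j-1}<\hat\rho^{j-1}\quad\Longrightarrow\quad\hat t^j=\hat p^j=\hat p^{j-1}.\tag{B.1}$$

There are three cases.

1. If some $\hat p^j<0$, then (B.1) applies at all later indices.
2. If some $\hat p^j>0$, then $\hat\rho^j\to\infty$, and (B.1) applies for all large $j$.
3. If all $\hat p^j=0$, then $\hat\rho^j$ is nondecreasing. Either it is eventually positive and (B.1) applies, or it is identically zero. In both cases $\hat t^j=0$ for large $j$.

Hence there are $j_0$ and $u\in\mathbb R^n$ such that $\hat t^j=\hat p^j=u$ for all $j\ge j_0$. Lemma 3.4(b) gives $1\le L\|u\|^2$.

Let $z\in Z$ be nearest to $x^{m+j_0}$. Fix $l\ge1$ and put $k=m+j_0+l$. Monotonicity gives $\langle s^k,x^k-z\rangle\le0$. Lemma 3.4(c) and (3.5) then give
$$\langle\tilde s^k,x^k-z\rangle\le V_m,\qquad\|\tilde s^k\|\le\sqrt{2LV_m},\qquad\langle\tilde s^k,p^k\rangle\ge\mu\|p^k\|^2.$$
Since $\|x^{m+j_0}-z\|\le\kappa\sqrt{V_m}$, it follows that
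$$\langle\tilde s^k,x^k-x^{m+j_0}\rangle\le(1+\kappa\sqrt{2L})V_m.$$
But $x^k-x^{m+j_0}=l\,p^k+o(\sqrt{V_m})$. Dividing by $V_m$ and passing to the limit yields $l\mu/L\le1+\kappa\sqrt{2L}$. This fails for large $l$. ∎
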